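# Model-based RL Is Necessary in Factored MDPs: Exponential Lower Bounds for Algorithms That Do Not Store the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether sample-efficient reinforcement learning (RL) can require storing a model of the environment. The standard definition calls an algorithm model-free if its memory is much smaller than the model, and we prove an exponential separation under this definition. For every $\varepsilon>0$ there are deterministic factored MDPs with two actions, horizon $H$ and $L=\mathrm{poly}(H)$ parameters that a model-based algorithm solves in $L$ episodes, while every algorithm with $L^{1-\varepsilon}$ bits of memory needs $2^{(1-o(1))H}$ episodes. This is essentially the cost of exhaustive search. The optimal $Q$ function is specified by $H^4$ bits, however large $L$ is. The lower bound places no restriction on function approximation, access to observations, or computation. It also extends to unlimited memory: any learner that is substantially faster must at some point retain $L/\mathrm{poly}(H)$ bits of information about the dynamics. Finally, we give a class $\mathcal M$ of factored MDPs for which the memory threshold is $(1-o(1))\log|\mathcal M|$, and a class on which the model-based learner runs in polynomial time.

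## 1 Introduction

An RL agent can learn how its environment behaves and then plan, or it can maintain only a value function or a policy. The second approach is attractive because it is economical. If good behavior has a short description, there seems to be little reason to remember a long description of the dynamics. This paper shows that the economy can cost exponentially many samples.

The usual formal distinction between the two approaches is based on space: an algorithm is model-free if it uses much less memory than is needed to write down the model (Strehl et al., 2006; Jin et al., 2018; Chen et al., 2026). In tabular MDPs, algorithms of this kind attain the optimal rates.

Sun et al. (2019) gave the first exponential separation, in factored MDPs, using a different definition. Their model-free learner sees a state only through the values assigned to it by a class $\mathcal G$ of $Q$ functions and policies. They also showed that their lower bound depends on this restriction, since a slightly larger $\mathcal G$ reduces the sample complexity of their instances to $O(1)$. Those instances can be learned with $O(H)$ bits of memory, so they give no separation in terms of space. It therefore remained possible that model-free methods fail in factored MDPs only when their representation is poorly chosen. We rule this out by establishing the following.

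> *Sample-efficient exploration can require storing the model, even when the state is fully observed and the optimal value function is far smaller than the model.*

Our results are as follows.

1. We construct factored MDPs with $L$ parameters in which $L$ bits of memory allow learning in $L$ episodes, whereas $L/\mathrm{poly}(H)$ bits force $2^{(1-o(1))H}$ episodes (Theorem 1). The same bound holds for algorithms with unlimited memory that retain little *information* about the dynamics. To our knowledge, this is the first exponential separation under the space-based definition in which the learner has ample room for $Q^\star$.
2. We show that the separation persists when the model-based algorithm must run in polynomial time (Theorem 2).
3. We give a class $\mathcal M$ of factored MDPs with a sharp threshold. Memory $\log|\mathcal M|$ suffices, while memory $\log|\mathcal M|-2H^4$ forces essentially exhaustive search (Theorem 3).

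These are worst-case results about constructed environments. In Theorem 1 the two memory bounds differ by a factor polynomial in $H$. Theorem 3 closes this gap when model size is measured by $\log|\mathcal M|$, but its class is not explicit.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, take logarithms to base 2, and use $\oplus$ for bitwise exclusive or. Asymptotic notation refers to $H\to\infty$.

### 2.1 Basic Definitions

We consider episodic MDPs with horizon $H$, actions $\{0,1\}$, a fixed initial state, and total reward in $[0,1]$. The time step is part of the state. The value of a policy $\pi$ in the true environment $M^\star$ is $v^\pi$, and the optimal value is $v^\star$.

**Running Example.** In a *factored MDP* (Kearns and Koller, 1999) with $d$ binary variables, variable $i$ has a set of parents $\mathrm{pa}_i\subseteq[d]$, and the transitions satisfy

$$P(x'\mid x,a)=\prod_{i=1}^d P^{(i)}\big[x'[i]\;\big|\;x[\mathrm{pa}_i],a,h\big].$$

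Following Sun et al. (2019), we assume that the parent sets and the reward function are known, and we measure the model by its number of parameters,

$$L=4H\sum_{i=1}^d 2^{|\mathrm{pa}_i|}.$$

In particular, no variable has more than $\log L$ parents. All of our instances are deterministic.

### 2.2 Model Class

The learner knows a finite class $\mathcal M$ that contains $M^\star$. For $M\in\mathcal M$, let $Q_M$, $\pi_M$ and $v_M$ be the optimal $Q$ function, its greedy policy under a fixed tie-breaking rule, and the optimal value. Let $\mathrm{OP}(\mathcal M)=\{Q_M:M\in\mathcal M\}$. Thus $\log|\mathrm{OP}(\mathcal M)|$ bits specify $Q^\star$ on the entire state space.

## 3 Why Store a Model?

We describe an algorithm by what it carries from one episode to the next.

**Definition 1 (Memory and retained information).** An algorithm that uses $T$ episodes maintains *summaries* $\sigma_1,\dots,\sigma_{T+1}$, where $\sigma_1$ is independent of $M^\star$. Its actions in episode $\tau$ and its next summary $\sigma_{\tau+1}$ may depend arbitrarily on $\mathcal M$, $\tau$, $\sigma_\tau$, fresh randomness, and what it has observed in that episode. Its output $\hat\pi$ is a randomized function of $\sigma_{T+1}$.

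The algorithm has *memory* $S$ if every summary lies in $\{0,1\}^S$. When $M^\star$ is drawn from the uniform distribution $\mu$ on $\mathcal M$, the *information retained* at episode $\tau$ is the random variable

$$\iota_\tau=\log\frac{\mu(M^\star\mid\sigma_\tau)}{\mu(M^\star)},$$

where $\mu(\cdot\mid\sigma_\tau)$ is the posterior given the summary alone.

Every algorithm has this form, because the summary may be the whole history. Computation and working space within an episode are free, as are any fixed features or function classes. For a neural agent, the summary consists of the weights, the optimizer state, the replay buffer and the exploration statistics. The expectation of $\iota_\tau$ is the mutual information between the summary and the model.

**Theorem 1.** *There is a sequence $T_H=2^{H-O(H/\log\log H)}$ with the following property. For all sufficiently large $H$ and all integers $4H\le S\le 2^{H/2}$, there is a class $\mathcal M$ of deterministic factored MDPs with horizon $H$ and common parent sets, initial state and reward function. Every model has optimal value $1$,*

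$$d=O(H^4),\qquad S\le L=O(H^8S),\qquad \log|\mathrm{OP}(\mathcal M)|\le H^4,$$

*and the following statements hold.*

1. *On every $M^\star\in\mathcal M$, Algorithm 1 finds an optimal policy using $L$ episodes and memory $L$.*
2. *For $M^\star\sim\mu$, every algorithm with $T<T_H$ episodes and memory $S$ satisfies $\Pr[v^{\hat\pi}\ge 1/2]\le 20/H$.*
3. *For $M^\star\sim\mu$, every algorithm with $T<T_H$ episodes satisfies*
$$\Pr\Big[v^{\hat\pi}\ge 1/2\ \text{ and }\ \max_{\tau\le T+1}\iota_\tau\le 2S\Big]\le 20/H.$$

The proof is in Appendix B. Trying every action sequence takes at most $2^H$ episodes and $O(H)$ bits, so the exponent of $T_H$ is optimal to first order. Two choices of $S$ illustrate the result.

**Corollary 1.** *(a) For each fixed $\varepsilon\in(0,1)$, there are classes as above with $L=\mathrm{poly}(H)$ on which memory $L^{1-\varepsilon}$ requires $2^{(1-o(1))H}$ episodes. (b) There are classes as above on which memory $L/\log^{17}L$ requires $L^{(1-o(1))\log L}$ episodes.*

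*Proof.* For (a), take $S=H^c$ with $c=\lceil 9/\varepsilon\rceil$. For large $H$ we have $L\le H^{c+9}$, so $L^{1-\varepsilon}\le S$. For (b), take $S=2^{\lceil\sqrt H\rceil}$. Then $\log L=(1+o(1))\sqrt H$ and $L=O(S\log^{16}L)$. ∎

The bound on $\mathrm{OP}(\mathcal M)$ is essential to the meaning of the theorem, since a learner that cannot store its answer fails for a trivial reason. With $S=H^c$, the learner has room for $H^{c-4}$ candidate $Q$ functions or $\Omega(H^{c-5})$ complete trajectories, and this is still not enough.

Part 3 addresses overparameterization. A very large network may well solve these problems quickly. If it does, then with high probability there is a time at which its state carries $\Omega(L/H^8)$ bits of information about the dynamics, although $Q^\star$ has entropy at most $H^4$.

## 4 Gated Checksums

In the hard instances, the agent enters a string, and the environment applies a sequence of tests to it. Each test computes a checksum from an unknown table. A table is consulted only if all earlier tests were passed.

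**Parameters.** Given $H$ and $S$, set

$$b=\lfloor\log H\rfloor,\quad w=H^3,\quad D=\Big\lceil\frac{\log w}{\log b}\Big\rceil,\quad k=\Big\lfloor\frac{H-1}{b+D+2}\Big\rfloor,\quad m=kb-1.$$

Let $n$ be the least power of two with $n\ge 6H^3S$. Then

$$m+k(D+2)\le H-2,\qquad kb=H-O(H/\log\log H),\qquad \log n\le H.$$

We take $T_H=\lfloor 2^{(b-3)k}/H^2\rfloor$.

**Addresses.** Each string selects $w$ table entries by means of $w$ finite automata. Given maps $A_{h,j}:[n]\times\{0,1\}\to[n]$ for $h\in[m]$ and $j\in[w]$, define $\gamma_j(\emptyset)=1$ and

$$\gamma_j(z_{1:h})=A_{h,j}\big(\gamma_j(z_{1:h-1}),z_h\big).$$

The *addresses* of $z\in\{0,1\}^m$ are $\Gamma(z)=\{(j,\gamma_j(z)):j\in[w]\}$. For a set of strings $Z$, let $\Gamma(Z)=\bigcup_{z\in Z}\Gamma(z)$.

**Lemma 1.** *The maps can be chosen so that $|\Gamma(Z)|\ge(1-1/H)\,w|Z|$ for every $Z\subseteq\{0,1\}^m$ with $|Z|\le HS$.*

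The proof is in Appendix A. We fix such maps, which are known to the learner.

**Tests.** The unknown parameter is $\theta=(\theta_1,\dots,\theta_k)$, where $\theta_\ell:[w]\times[n]\to\{0,1\}^b$. Define $Z_0=\{0,1\}^m$ and

$$Z_\ell=\Big\{z\in Z_{\ell-1}:\ \bigoplus_{e\in\Gamma(z)}\theta_\ell(e)=0\Big\}.$$

We call $\theta$ *admissible* if $Z_k$ has exactly one element, which we denote by $z^\star$. The class $\mathcal M$ has one model for each admissible $\theta$.

**The factored MDP.** The state consists of:

- a string $z\in\{0,1\}^m$;
- registers $y_1,\dots,y_w\in[n]$, written in binary;
- a gate bit $g$;
- a tree of $b$-bit cells with $w$ leaves, all at depth $D$, and at most $b$ children per cell;
- match bits $c_1,\dots,c_m$.

Initially $g=1$, each $y_j=1$, and everything else is zero. The transitions are as follows, where any variable that is not mentioned keeps its value.

1. At step $h\le m$, with action $a$, set $z_h\leftarrow a$ and $y_j\leftarrow A_{h,j}(y_j,a)$ for all $j$. Later actions have no effect.
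2. Tests $\ell=1,\dots,k$ follow, each taking $D+2$ steps. In the first step, leaf $j$ is set to $g\cdot\theta_\ell(j,y_j)$ for every $j$. In the next $D$ steps, one layer at a time, each internal cell is set to the exclusive or of its children. In the last step, $g\leftarrow g\cdot\mathbf 1\{\text{root}=0\}$.
3. At step $H-1$, set $c_i\leftarrow g\cdot\mathbf 1\{z_i=z_i^\star\}$ for all $i$.

The only reward is at step $H$. It equals $1$ if all $c_i=1$ and $y_j=\gamma_j(z)$ for all $j$, and it equals $0$ otherwise. This function does not depend on $\theta$. On reachable states, the final match bits and the reward all equal $g$. The additional checks keep $Q^\star$ simple on unreachable states too.

**Why memory matters.** A learner with $S$ bits can remember some strings that pass test $\ell$. We show that it cannot produce $3S$ distinct such strings without trying about $2^b$ times as many distinct strings that pass test $\ell-1$. Those strings form about $2^b$ consecutive batches of size $3S$. The memory bound holds again at the start of each batch, so the argument repeats one test earlier. The costs of the tests therefore multiply. For a learner that records the tables, they only add.

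## 5 Model-based Algorithms

### 5.1 Algorithm

The upper bound in Theorem 1 uses standard optimistic exploration (Kearns and Koller, 1999; Brafman and Tennenholtz, 2002), specialized to deterministic dynamics.

**Algorithm 1.** Maintain a record of the next value of variable $i$ for each tuple $(i,h,x[\mathrm{pa}_i],a)$. Initially every entry is unknown. Repeat the following $L$ times, and output the last policy used.

1. Among the models in $\mathcal M$ that agree with the record, choose $M$ maximizing $v_M$, breaking ties in a fixed order.
2. Execute $\pi_M$ and add the observed transitions to the record.

The algorithm uses nothing specific to our construction. Its guarantee holds equally if $\mathcal M$ is replaced by all deterministic models with the same parent sets, initial state and reward.

### 5.2 Computational considerations

Planning in Algorithm 1 may be expensive, so one might suspect that the model merely converts exponentially many samples into exponential computation. The next result, proved in Appendix C, shows that the separation does not depend on this.

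**Theorem 2.** *The class in Theorem 1 can be chosen so that, in addition, an algorithm with running time $\mathrm{poly}(L)$ finds an optimal policy using at most $L$ episodes and memory $L$.*

### 5.3 A sharp memory threshold

For a general finite class, writing down the model takes $\log|\mathcal M|$ bits. This is also the measure of model complexity in the witness rank bound of Sun et al. (2019). In this measure, we can locate the threshold up to a lower-order term.

**Theorem 3.** *For all sufficiently large $H$ and all integers $3H^4\le S\le 2^{H/2}$, there is a class $\mathcal M'$ of deterministic factored MDPs with $\log|\mathcal M'|=S$ that has the structural properties and size bounds of Theorem 1, and for which the following hold.*

1. *Some algorithm finds an optimal policy using $\log|\mathcal M'|$ episodes and memory $\log|\mathcal M'|$.*
2. *For $M^\star$ uniform on $\mathcal M'$, every algorithm with $T<T_H$ episodes and memory $\log|\mathcal M'|-2H^4$ satisfies $\Pr[v^{\hat\pi}\ge1/2]\le 42/H$.*

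For example, when $S=H^5$, an algorithm with 99% of the memory needed to name the model is essentially no faster than exhaustive search. The proof, in Appendix D, combines Theorem 1 with a counting argument.

## 6 Case Study on Linear Mixture MDPs

A *linear mixture MDP* of dimension $p$ has transitions $P(x'\mid x,a)=\langle\phi(x'\mid x,a),\vartheta\rangle$, where $\phi$ is known and $\vartheta\in\mathbb R^p$ is not (Ayoub et al., 2020). Our separation carries over to this setting.

**Corollary 2.** *For $H$ and $S$ as in Theorem 1, there is a class of linear mixture MDPs with horizon $O(H^4)$, dimension $p=O(H^7S)$ and $\log|\mathrm{OP}(\mathcal M)|\le H^4$. It can be learned exactly with $O(p)$ episodes and memory $O(p)$, and parts 2 and 3 of Theorem 1 hold for it.*

*Proof.* Slow the construction down so that the leaves and the match bits are written one bit per step. The horizon becomes $O(kwb)=O(H^4)$. Each transition now depends on at most one of the $kwnb+m$ bits of $(\theta,z^\star)$, and the index of that bit is a known function of the state. The transition probabilities are therefore linear in $\vartheta=(1,\theta,z^\star)$.

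Algorithm 1 needs to record only these bits. An episode reveals exactly the same table entries as before, so the lower bounds are unchanged. The proof of Lemma 2 applies to states before the match bits start being written. From then on, the dynamics depend only on $z^\star$. ∎

## 7 Related Work

In tabular MDPs, algorithms that are model-free in the sense of Strehl et al. (2006) achieve near-optimal rates (Jin et al., 2018; Zhang et al., 2020). See Chen et al. (2026) for a survey and Zurek and Chen (2026) for the average-reward setting. In linear control, Tu and Recht (2019) establish polynomial gaps between particular algorithms.

The closest work is that of Sun et al. (2019), whose setting we adopt. Their lower bound, like that of Pinon et al. (2023), applies to a restricted class of procedures. Their definition allows unlimited memory but limits what the learner sees, while ours allows full observation but limits what the learner keeps. The two classes of algorithms are therefore incomparable, but our bound cannot be avoided by changing the function class.

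Dong et al. (2020) and Feng and Zhong (2024) show that $Q^\star$ can be harder to represent than the model. In our instances $Q^\star$ has the much shorter description. Other work shows that a competent policy itself carries information about its environment (Richens et al., 2025; Harwood et al., 2026). Here an optimal action sequence has fewer than $H$ bits, and the model is needed only in order to find it.

Exponential memory–sample tradeoffs for learning from random examples originate with Raz (2016). Our learner chooses its own queries, which is closer to memory-constrained optimization (Marsden et al., 2022). Bounding the progress made in each time interval is the method of Borodin and Cook (1982), and recursive versions appear in lower bounds for graph traversal (Edmonds et al., 1999). Our nested intervals follow the same pattern as the multi-layer lower bounds of Blanchard (2024) and Yu and Blanchard (2026) for convex feasibility. The additional difficulty here is that the oracle must be a fixed, fully observed MDP with small parent sets, so that every table lookup and intermediate result is visible.

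Computing checksums over the neighborhoods of an expander is due to Siegel (2004). Christiani et al. (2015) construct such expanders recursively from random tables. Lemma 1 is in the same spirit, but lets each register evolve separately. The proof of Theorem 2 uses ramp secret sharing (Blakley and Meadows, 1984).

## 8 Discussion

In factored MDPs, retaining the model can make the difference between polynomial sample complexity and exhaustive search. This is so even when $Q^\star$ is small, the state is fully observed, and the learner may use any representation.

Two questions remain. The first is whether the factor $H^8$ in Theorem 1 can be replaced by a constant. The second is whether an exponential separation holds in factored MDPs when the learner can query arbitrary states. Our proof relies on the need to *reach* a table entry before observing it, and does not cover that case.

## A Proof of Lemma 1

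We use the following form of the Chernoff bound. Suppose that $X$ is a sum of at most $r$ indicators, each equal to one with conditional probability at most $q$ given the past. Then, for $x>0$,

$$\Pr[X\ge x]\le(erq/x)^x.\tag{1}$$

For a string $p$ of length $h\in[m]$, let $\mathrm{in}_j(p)=(\gamma_j(p_{1:h-1}),p_h)$ be the input that it gives to $A_{h,j}$. For a set $P$ of such strings, let

$$\Delta_j(P)=|\mathrm{in}_j(P)|-|\gamma_j(P)|.$$

This quantity is monotone in $P$. Indeed, adding a string either changes neither set, or adds one input and at most one output.

**Step 1: each step creates few collisions.** We claim that the maps can be chosen so that

$$\sum_{j=1}^w\Delta_j(P)\le H|P|\quad\text{for all }h\in[m]\text{ and }P\subseteq\{0,1\}^h\text{ with }|P|\le HS.\tag{2}$$

Choose the maps independently and uniformly. Fix $h$ and $P$ with $|P|=s\ge1$, and condition on the maps for earlier steps. Reveal the values of $A_{h,j}$ on $\mathrm{in}_j(P)$ one at a time, for all $j$.

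There are at most $ws$ values. Each repeats an earlier value for the same $j$ with conditional probability at most $s/n\le 1/(6H^2)$. The number of repeats is $\sum_j\Delta_j(P)$. By (1), it reaches $Hs$ with probability at most $(e/6)^{Hs}\le2^{-Hs}$. Since $m\le H-3$, the probability that (2) fails is at most

$$\sum_{s\ge1}\sum_{h=1}^m2^{hs}2^{-Hs}\le\sum_{s\ge1}2\cdot2^{-3s}<1.$$

**Step 2: the collisions affect few strings.** Fix maps satisfying (2) and a set $Z$ with $|Z|\le HS$. The *weight* of a prefix is the number of strings in $Z$ that begin with it. At each depth $h$, list the prefixes of positive weight as $p^1,\dots,p^r$, with weights $\omega_1\ge\dots\ge\omega_r$. Put $\omega_{r+1}=0$ and $P_s=\{p^1,\dots,p^s\}$.

For each $j$ separately, we prune the prefix tree from the root down. The empty prefix is kept. A prefix is a *candidate* if its parent was kept. A candidate is *deleted* if an earlier candidate in its list has the same value of $\gamma_j$, and is *kept* otherwise.

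Kept prefixes of equal length have distinct values of $\gamma_j$. Hence candidates of equal length have distinct values of $\mathrm{in}_j$. If $C$ is the set of candidates in $P_s$, the number of deletions in $P_s$ is therefore

$$|C|-|\gamma_j(C)|=\Delta_j(C)\le\Delta_j(P_s).$$

Summing by parts and using (2), the total weight deleted at depth $h$, over all $j$, is at most

$$\sum_{s=1}^r(\omega_s-\omega_{s+1})\sum_j\Delta_j(P_s)\le H\sum_{s=1}^r(\omega_s-\omega_{s+1})\,s=H|Z|.$$

Over all depths, it is at most $H^2|Z|=w|Z|/H$. For each $j$, every string in $Z$ is either kept or has a deleted prefix, and the kept strings have distinct values of $\gamma_j$. Thus $|\Gamma(Z)|=\sum_j|\gamma_j(Z)|\ge w|Z|-w|Z|/H$. ∎

## B Proof of Theorem 1

### B.1 Size of the Class and Sample Efficiency of Algorithm 1

The registers and leaves comprise $w(\log n+b)=O(H^4)$ bits, each with at most $\log n+2$ parents. The remaining variables comprise at most $wDb+2m+1$ bits, each with at most $b+1$ parents. Since $6H^3S\le n<12H^3S$, we obtain

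$$d=O(H^4),\qquad H^7S\le L=O(H^8S).$$

Entering $z^\star$ earns reward $1$, and entering any other string earns $0$. Thus $v^\star=1$, and $v^\pi$ is the probability that $\pi$ enters $z^\star$.

**Lemma 2.** *The function $Q_M$, on all states, is determined by $z^\star$ and the restrictions of $\theta_1,\dots,\theta_k$ to $\Gamma(z^\star)$. Hence $\log|\mathrm{OP}(\mathcal M)|\le m+kbw\le H^4$.*

*Proof.* Take two models that agree on these data. Fix any state and any sequence of subsequent actions. It suffices to show that the two models give the same reward. This is immediate for a state at step $H$, so consider an earlier state.

The variables $z$ and $y$ evolve identically in both models and do not change after step $m$. Unless their final values are $z^\star$ and $(\gamma_j(z^\star))_j$, both rewards are zero. If they do have these values, then every remaining table lookup is at an address in $\Gamma(z^\star)$, so the two trajectories coincide. The numerical bound follows from $kb\le H-1$. ∎

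*Proof of part 1.* The record has $L/2$ entries, each with three possible values, so it fits in $L$ bits. One of the first $L/2+1\le L$ episodes adds nothing to it. In that episode, every transition agrees with the chosen model $M$, so $v^{\pi_M}=v_M$. Since $M^\star$ also agrees with the record, $v_M\ge v^\star$. The record and the chosen model do not change afterwards. ∎

### B.2 Probing Random Tables

In this subsection, all table entries are independent and uniform, and $\theta$ need not be admissible.

**Lemma 3.** *$\theta$ is admissible with probability at least $1/4$.*

*Proof.* Each string lies in $Z_k$ with probability $2^{-kb}$. By Lemma 1, distinct strings have distinct address sets, so these events are pairwise independent. For $X=|Z_k|$, it follows that $\mathbb E X=1/2$ and $\mathbb E[X(X-1)]\le1/4$. Now use $\mathbf 1\{X=1\}\ge X-X(X-1)$. ∎

A *prober* is a randomized procedure that adaptively submits finitely many strings. The *feedback* on $z$ consists of the restrictions of $\theta_\ell$ to $\Gamma(z)$ for all $\ell\in[k]$ with $z\in Z_{\ell-1}$.

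**Lemma 4.** *Fix $\ell\in[k]$ and a prober, which may also know $\theta_1,\dots,\theta_{\ell-1}$. Let $t=3S$, $\rho=2^{b-3}$ and $N=\rho t$. List the distinct members of $Z_{\ell-1}$ that the prober submits, in order of first submission.*

*(a) With probability at most $2^{-t}$, at least $t$ of the first $N$ listed strings lie in $Z_\ell$.*

*(b) With probability at most $2t\cdot2^{-b(k-\ell+1)}$, one of the first $t$ listed strings lies in $Z_k$.*

If the list is shorter than $N$ or $t$, these statements refer to the whole list.

*Proof.* We have $2t\le 2N\le HS$, so Lemma 1 applies to all the sets below.

(a) Condition on the prober's randomness and on all tables other than $\theta_\ell$. Let $z^1,\dots,z^r$ be the list, truncated to $r\le N$. Call $z^i$ *fresh* if it has an address outside $\Gamma(\{z^1,\dots,z^{i-1}\})$. Only fresh strings contribute new addresses, and each contributes at most $w$. By Lemma 1, at least $(1-1/H)r$ strings are fresh. So at most $N/H\le t/8$ are not.

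The existence and identity of $z^i$ are determined by the entries of $\theta_\ell$ at the addresses of the earlier listed strings. Given these entries, the checksum of a fresh string includes an unexposed uniform entry, and so vanishes with probability $2^{-b}$. The event in (a) requires at least $7t/8$ fresh strings to pass. Since $N2^{-b}=t/8$, inequality (1) bounds its probability by $(e/7)^{7t/8}\le2^{-t}$.

(b) Condition on the prober's randomness and on $\theta_1,\dots,\theta_{\ell-1}$. Whenever a listed string $z$ is submitted, expose the entries of all of $\theta_\ell,\dots,\theta_k$ on $\Gamma(z)$. These determine the feedback. Stop after $t$ listed strings.

Call a string *covered* once all its addresses have been exposed. At most $tw$ addresses are exposed, whereas any $2t$ strings have more than $tw$ addresses by Lemma 1. So fewer than $2t$ strings are covered.

Fix a string $z'$. Whether the next submission covers $z'$ for the first time is determined by the entries already exposed. If it does, one address of $z'$ is still unexposed, so its checksums for tests $\ell,\dots,k$ are conditionally independent and uniform. Therefore

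$$\Pr[z'\text{ is covered and }z'\in Z_k]\le2^{-b(k-\ell+1)}\Pr[z'\text{ is covered}].$$

Sum over $z'$, and note that each of the first $t$ listed strings is covered. ∎

### B.3 Sample Inefficiency of Model-free Algorithms

Fix an algorithm with $T<T_H$ episodes. Append an episode $T+1$ in which it draws $\hat\pi$ from $\sigma_{T+1}$ and executes it.

The first $m$ transitions of an episode do not depend on $\theta$. For admissible $\theta$, the remaining states and the reward are a fixed function of the string entered and its feedback, since the final match bits and the reward equal $g$. We use this same function for inadmissible $\theta$. The algorithm, started at any episode from any fixed summary, is then a prober.

The law of $\theta$ under $\mu$ is the uniform law conditioned on admissibility. By Lemma 3, the bounds of Lemma 4 therefore hold under $\mu$ after multiplication by $4$.

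For $\tau\le T+1$ and $\ell\in[k]$, call the pair $(\tau,\ell)$ *lucky* if at least $t$ of the first $N$ distinct members of $Z_{\ell-1}$ submitted in episodes $\tau,\dots,T+1$ lie in $Z_\ell$. Distinctness is judged within these episodes only.

**Lemma 5.** *For every $\tau$ and $\ell$, $\Pr[(\tau,\ell)\text{ is lucky and }\iota_\tau\le2S]\le4\cdot2^{-S}$.*

*Proof.* Let $f(M,\sigma)$ be the probability that $(\tau,\ell)$ is lucky when the algorithm starts episode $\tau$ with summary $\sigma$ in model $M$. For every fixed $\sigma$, Lemma 4(a) gives $\sum_M\mu(M)f(M,\sigma)\le4\cdot2^{-t}$.

Given $M^\star$ and $\sigma_\tau$, the rest of the run is independent of the past. The probability in question is therefore

$$\mathbb E\Big[\sum_M\mu(M\mid\sigma_\tau)\,\mathbf 1\big\{\mu(M\mid\sigma_\tau)\le2^{2S}\mu(M)\big\}\,f(M,\sigma_\tau)\Big]\le2^{2S}\cdot4\cdot2^{-t}=4\cdot2^{-S}.\qquad∎$$

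**Lemma 6.** *Suppose that no pair is lucky. Then, for $0\le\ell\le k$, every interval of episodes in which $t$ distinct members of $Z_\ell$ are submitted has length at least $t\rho^\ell$.*

*Proof.* We use induction on $\ell$. The case $\ell=0$ holds because each episode submits one string.

Let $\ell\ge1$, and let the interval start at $\tau$. It must contain more than $N=\rho t$ distinct members of $Z_{\ell-1}$, since otherwise $(\tau,\ell)$ would be lucky. Order these members by first appearance in the interval, and cut the interval after the first appearances of members $t,2t,\dots,\rho t$. This produces $\rho$ disjoint intervals, each containing $t$ distinct members of $Z_{\ell-1}$. By induction, each has length at least $t\rho^{\ell-1}$. ∎

*Proof of part 3.* Let $\ell_0$ be the largest $\ell\in\{0,\dots,k\}$ with $2^{b(k-\ell)}\ge tH$. It exists because $tH\le3H2^{H/2}\le2^{kb}$ for large $H$, and it is less than $k$. By maximality, $2^{b(k-\ell_0)}<tH2^b\le tH^2$. Hence

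$$t\rho^{\ell_0}\ge t\,2^{b\ell_0-3k}>2^{(b-3)k}/H^2\ge T+1.$$

Suppose that no pair is lucky. By Lemma 6, the entire run then contains fewer than $t$ distinct members of $Z_{\ell_0}$. So if $z^\star$ is submitted, it is among the first $t$ of them. By Lemma 4(b) with $\ell=\ell_0+1$, the event that $z^\star$ is among the first $t$ has probability at most

$$4\cdot2t\cdot2^{-b(k-\ell_0)}\le8/H.$$

Let $G$ be the event that $\iota_\tau\le2S$ for all $\tau\le T+1$. There are at most $H2^H$ pairs $(\tau,\ell)$, and $S\ge4H$. Lemma 5 and a union bound give

$$\Pr[z^\star\text{ is submitted and }G]\le8/H+4H2^{-3H}\le9/H.$$

The event $G$ is determined before $\hat\pi$ is executed, and that execution submits $z^\star$ with conditional probability $v^{\hat\pi}$. Therefore

$$\Pr[v^{\hat\pi}\ge1/2\text{ and }G]\le18/H.\tag{3}$$

This proves part 3. ∎

*Proof of part 2.* Let $q_\tau$ be the marginal law of $\sigma_\tau\in\{0,1\}^S$. By Bayes' rule, $2^{\iota_\tau}\le1/q_\tau(\sigma_\tau)$. Hence

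$$\Pr[\iota_\tau>2S]\le\Pr[q_\tau(\sigma_\tau)<2^{-2S}]\le2^{-S}.$$

So $G$ fails with probability at most $2^{H-S}\le2/H$. Combine this with (3). ∎

## C Proof of Theorem 2

We add table entries from which strings that pass each test can be computed efficiently, but which look uniform until many of them have been seen.

**Construction.** Let $\mathbb F$ be the field with $2^{\lceil\log(wn)\rceil}\le2^H$ elements, and identify the addresses with distinct elements of $\mathbb F$. With $N$ as in Lemma 4, let $\Lambda_\ell$ be the list of the lexicographically first $\min\{2N,|Z_\ell|\}$ members of $Z_\ell$. This list can be encoded in $2N(m+1)\le Nw/2$ bits.

For each $\ell\in[k]$, let $F_\ell$ be a polynomial over $\mathbb F$ of degree less than $3Nw/2$. Its lowest $Nw$ coefficients are free, and its remaining $Nw/2$ coefficients encode $\Lambda_\ell$. Add $w$ cells to the state. At the first step of test $\ell$, the $j$th new cell is set to $g\cdot F_\ell(j,y_j)$.

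The new class has one model for each admissible $\theta$ and each choice of the free coefficients. It has $O(H^4)$ additional variables with at most $\log n+2$ parents each, and they affect neither the old variables nor the reward. The size bounds and part 1 of Theorem 1 are therefore unchanged.

**An efficient algorithm.** The list $\Lambda_0$ is known. Given $\Lambda_{\ell-1}$, submit all its strings, and stop if one earns reward $1$. If none does, then $|\Lambda_{\ell-1}|=2N$, because a shorter list would contain all of $Z_{\ell-1}$, including $z^\star$. By Lemma 1, these episodes reveal $F_\ell$ at no fewer than

$$(1-1/H)\,2Nw\ge3Nw/2$$

distinct points. Interpolation recovers $F_\ell$, and hence $\Lambda_\ell$.

Since $\Lambda_k=(z^\star)$, the algorithm stops within $2N(k+1)\le L$ episodes. It runs in time $\mathrm{poly}(L)$. It stores $O(NwH)=O(H^5S)$ bits, which is at most $L$ for large $H$.

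**The lower bound.** The argument of Appendix B.3 applies once we extend Lemma 4 to probers that also see the new cells. Let $\theta$ and the free coefficients be independent and uniform, and fix $\ell$.

The polynomials $F_1,\dots,F_{\ell-1}$ depend only on $\theta_1,\dots,\theta_{\ell-1}$ and independent randomness. A prober as in Lemma 4 can therefore sample them itself.

The polynomials $F_\ell,\dots,F_k$ are revealed only at addresses of submitted members of $Z_{\ell-1}$. The first $N$ distinct such strings have at most $Nw$ addresses. Given $\theta$, the values of each polynomial at any $Nw$ distinct points are independent and uniform, because the Vandermonde matrix acting on the free coefficients is invertible. Different polynomials have independent free coefficients. Thus, up to that point of the run, each new evaluation is uniform given $\theta$ and everything seen before.

We may consequently replace $F_\ell,\dots,F_k$ by independent random functions sampled by the prober, without changing the joint law of $\theta$ and the first $N$ listed strings. Since $t\le N$, both parts of Lemma 4 continue to hold. ∎

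## D Proof of Theorem 3

**Construction.** Let $\mathcal M$ be the class of Section 4 with parameters $H$ and $S$. For each $u\in\{0,1\}^S$, draw a model $M_u\sim\mu$ independently. Extend it to a model $M'_u$ by adding one variable. At step $m+1$, this variable is set to $u_i$, where $i$ is the index encoded by the first $\lceil\log S\rceil$ bits of $z$. It is set to $0$ if $i>S$.

Let $\mathcal M'=\{M'_u:u\in\{0,1\}^S\}$. These models are distinct, so $\log|\mathcal M'|=S$. The new variable adds $O(HS)$ to $L$ and does not affect any $Q$ function.

**Part 1.** Read $u_\tau$ in episode $\tau$, for $\tau\in[S]$, and output the optimal policy of $M'_u$.

**Part 2.** Let $B=S-2H^4$. By padding with idle episodes, we may assume that $T=T_H-1$. We first consider deterministic algorithms with memory $B$ whose output is a string in $\{0,1\}^m$.

Such an algorithm is specified by its initial summary and, for each $\tau\le T+1$ and each summary, a string to enter or output and a next summary for each possible observation. Given the string, an observation is determined by $kbw+1\le H^4-H^3+1$ bits. The algorithm therefore has a description of length at most

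$$B+2^H2^B\big(H+B\,2^{kbw+1}\big)\le2^{B+H^4}=2^{S-H^4}.$$

Fix one such algorithm. For each fixed $u$, building $u$ into its rules gives an algorithm for $\mathcal M$ with memory $B\le S$, since the new variable can then be simulated. By Theorem 1, this algorithm outputs the string $z^\star$ of $M_u$ with probability at most $20/H$ over the draw of $M_u$.

These events are independent across $u$. By Hoeffding's inequality, the algorithm succeeds on more than a $21/H$ fraction of $\mathcal M'$ with probability at most $\exp(-2^{S+1}/H^2)$. For large $H$,

$$2^{2^{S-H^4}}\exp(-2^{S+1}/H^2)<1.$$

So there is a choice of $\mathcal M'$ on which every such deterministic algorithm succeeds for at most a $21/H$ fraction of the models. Fix this choice.

Now take any randomized algorithm with memory $B$, and let it output the string entered by one execution of $\hat\pi$. This execution can be simulated, because the first $m$ transitions are known. Fixing the random seeds of all episodes expresses the resulting procedure as a mixture of the deterministic algorithms above. Hence $\mathbb E[v^{\hat\pi}]\le21/H$ for $M^\star$ uniform on $\mathcal M'$, and Markov's inequality gives $\Pr[v^{\hat\pi}\ge1/2]\le42/H$. ∎
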